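\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bh}{\mathbf h}\newcommand{\bj}{\mathbf j}\newcommand{\bg}{\mathbf g}
\newcommand{\bk}{\mathbf k}\newcommand{\bl}{\mathbf l}\newcommand{\bff}{\mathbf f}
\newcommand{\bU}{\mathbf U}\newcommand{\bn}{\mathbf n}\newcommand{\be}{\mathbf e}
\newcommand{\V}{\mathbb V}\newcommand{\B}{\mathcal B}\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}\newcommand{\Z}{\mathcal Z}\newcommand{\F}{\mathcal F}
\newcommand{\ph}{\varphi}

\title{\large\bf A SHARP REGULARITY THRESHOLD AND OPTIMAL CONTROL FOR THE NONLOCAL CAHN-HILLIARD-BRINKMAN SYSTEM WITH DEGENERATE MOBILITY IN TWO AND THREE DIMENSIONS}
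\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We consider the nonlocal Cahn-Hilliard-Brinkman (CHB) system in a smooth bounded domain of dimension $d=2,3$, with a positive concentration-dependent viscosity and a $W^{2,1}$ kernel. The singular potential is balanced by a degenerate mobility, so that the concentration equation is uniformly parabolic. For $2\le q<\infty$, we prove that a global strong solution exists for all compatible $H^2$ initial data and all forces in $L^q(0,T;H^{-1})$ if and only if $q>2$ when $d=2$, and $q\ge4$ when $d=3$. For forces in $L^q(0,T;W^{-1,p})$ with $2<p<\infty$, and under a bound on the viscosity ratio, the exact condition is $2/q+d/p\le2$, $(p,q)\ne(d,2)$. In these ranges the solution is unique and, for a $C^1$ viscosity, the control-to-state operator is Fr\'echet differentiable. For a tracking problem with box constraints and a $C^1$ viscosity of arbitrary ratio, we obtain an optimal control and characterise it through an adjoint system. This extends results of Dharmatti and Greeshma, which concern two dimensions, constant viscosity and forces having a time derivative.

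\section{Introduction}

The CHB system models a mixture of two incompressible fluids moving through a porous medium. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain with outer normal $\bn$, and put $Q_t=\Omega\times(0,t)$, $Q=Q_T$. The concentration difference $\ph$, the velocity $\bu$ and the pressure $\pi$ satisfy
\begin{gather}
\ph'+\nabla\cdot(\bu\ph)=\nabla\cdot(m(\ph)\nabla\mu),\qquad \mu=a\ph-J*\ph+F'(\ph)\quad\text{in }Q,\label{s1}\\
-\nabla\cdot(\nu(\ph)\nabla\bu)+\eta\bu+\nabla\pi=\mu\nabla\ph+\bh,\qquad\nabla\cdot\bu=0\quad\text{in }Q,\label{s2}\\
m(\ph)\nabla\mu\cdot\bn=0,\quad\bu=0\quad\text{on }\partial\Omega\times(0,T),\qquad\ph(0)=\ph_0.\label{s3}
\end{gather}
The convolution is taken over $\Omega$, and $a=J*1$. The coefficients $\nu$, $\eta$ and $m$ are the viscosity, the permeability coefficient and the mobility, and $\bh$ is an external force. The model case is
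\begin{equation}\label{log}
F(r)=\frac\theta2\big((1+r)\log(1+r)+(1-r)\log(1-r)\big)+\frac{\theta_c}2(1-r^2),\qquad m(r)=1-r^2 ,
\end{equation}
with $0<\theta<\theta_c$.

For regular potentials, the system was analysed in \cite{DPG} and its optimal control in \cite{SDM}. The nonlocal Cahn-Hilliard equation with singular potential and degenerate mobility, alone or coupled with the Navier-Stokes equations, is studied in \cite{FGR,SFG,FGG}. A two-dimensional control problem for the coupled system is solved in \cite{FGS}. Cavaterra, Frigeri and Grasselli \cite{CSM} construct strong solutions when \eqref{s2} is replaced by Darcy's law with no external force. In three dimensions with variable viscosity their weak-strong uniqueness result is conditional, and they propose control problems for $d=2$ or for constant viscosity.

Three-dimensional control problems with a prescribed velocity are treated in \cite{RS}, for degenerate mobility and velocities having a time derivative, and in \cite{PS}, for constant mobility and data separated from $\pm1$. The latter work obtains H\"older continuity and $L^2(0,T;H^2)$ regularity for velocities in $L^4(0,T;L^6)$. The route to $L^\infty(0,T;H^2)$ bounds indicated there again uses a time derivative of the velocity \cite[Remark 2.8]{PS}.

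Our starting point is the paper of Dharmatti and Greeshma \cite{DG}. They take $d=2$, a constant $\nu$, and solenoidal forces with $\bh\in L^\infty(0,T;L^2)$ and $\bh'\in L^2(0,T;H^{-1})$. They obtain strong solutions, which satisfy
\begin{equation}\label{strong}
\ph\in L^\infty(0,T;H^2(\Omega)),\qquad\ph'\in L^2(0,T;H^1(\Omega)).
\end{equation}
For $m,mF''\in C^2[-1,1]$ they also obtain differentiability of the control-to-state operator and optimality conditions for a tracking problem. Their later paper \cite{DG2} also concerns $d=2$ and constant viscosity.

We remove both restrictions and determine which integrability of the force gives \eqref{strong}. Let $\U_{p,q}$ denote the forces in $L^q(0,T;W^{-1,p})$, taken modulo gradients. The hypotheses [N], [J], [A], [I] below are stated in Section 2. They ask for a Lipschitz viscosity with $0<\nu_0\le\nu\le\nu_1$, a $W^{2,1}$ kernel, $C^1$ functions $m$ and $mF''$ with $m(\pm1)=0$ and $m(F''+a)$ bounded away from zero, and an $H^2$ datum with values in $[-1,1]$ that satisfies the boundary condition. The number $K_p$ is the constant in the $L^p$ gradient estimate for the Stokes problem, and $K_2=1$.

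\begin{theorem}[Main result]\label{main}
Let $d\in\{2,3\}$ and $2\le p,q<\infty$, and assume {\rm[N], [J], [A]}.

{\rm(a)} Suppose that
\begin{gather}
\frac2q+\frac dp\le2,\qquad(p,q)\ne(d,2),\label{E}\\
(\nu_1-\nu_0)K_p<\nu_1+\nu_0.\label{C}
\end{gather}
Then for every $\ph_0$ satisfying {\rm[I]} and every $\bh\in\U_{p,q}$, the system \eqref{s1}--\eqref{s3} has exactly one weak solution, and this solution satisfies \eqref{strong}. If $\nu\in C^1[-1,1]$, the map $\bh\mapsto(\ph,\bu)$ is Fr\'echet differentiable from $\U_{p,q}$ into the space $\Z$ of \eqref{spaces}.

{\rm(b)} If \eqref{E} fails, there are $\ph_0$ satisfying {\rm[I]} and $\bh\in\U_{p,q}$ for which no weak solution satisfies \eqref{strong}. If $2/q+d/p>2$, this happens for every nonconstant $\ph_0$ satisfying {\rm[I]} and all $\bh$ outside a meagre subset of $\U_{p,q}$, which depends on $\ph_0$.
\end{theorem}

Condition \eqref{C} is automatic when $p=2$ or $\nu$ is constant. For a given viscosity it holds for all $p$ close to $2$. Thus in three dimensions, whatever the viscosity ratio, $L^4(0,T;H^{-1})$ is admissible and the exponent $4$ cannot be lowered. Forces in $L^2(Q)$ are admissible for every viscosity if $d=2$, and for $\nu_1/\nu_0$ close enough to $1$ if $d=3$. We do not know whether \eqref{C} can be dropped when $d=3$ and $q<4$.

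The method is to estimate the material derivative
\[
z=\ph'+\bu\cdot\nabla\ph=\nabla\cdot(m(\ph)\nabla\mu)
\]
in place of $\ph'$, a device familiar from compressible flow \cite{Hoff}. The equation for $z$ contains no time derivative of $\bu$. Its one superlinear term is absorbed by means of a modulus of continuity for $\ph$, and such a modulus is available up to the critical line in \eqref{E}.

Section 2 contains the setting and the linear estimates. Strong solutions are constructed in Section 3, and part (b) is proved in Section 4. Section 5 treats the existence of an optimal control and the differentiability. Section 6 derives the adjoint system and the optimality condition.

\section{Mathematical Setting and Weak Solutions}

Let $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $\W=L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];H)$. We write $\|\cdot\|_r$ for the $L^r(\Omega)$ norm, and $\|\cdot\|$, $(\cdot,\cdot)$ for the $L^2$ norm and product. For $1<p<\infty$, with conjugate exponent $p'$, put
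\[
\V_p=\{\bv\in W^{1,p}_0(\Omega)^d:\nabla\cdot\bv=0\},\qquad\|\bv\|_{\V_p}=\|\nabla\bv\|_p,\qquad\V_p^{-1}=(\V_{p'})'.
\]
Smooth solenoidal fields with compact support are dense in $\V_p$ \cite{Galdi}. The spaces of forces and of states are
\begin{equation}\label{spaces}
\U=\U_{p,q}=L^q(0,T;\V_p^{-1}),\qquad\Z=\big(\W\cap L^\infty(Q)\big)\times L^q(0,T;\V_p).
\end{equation}
For $p\ge2$, let $K_p$ be the least constant such that $\|\nabla\bv\|_p\le K_p\|\mathbb F\|_p$ whenever $\bv\in\V_2$ solves
\begin{equation}\label{stokes}
(\nabla\bv,\nabla\bw)=(\mathbb F,\nabla\bw)\qquad\forall\,\bw\in\V_2.
\end{equation}
It is finite by Cattabriga's theorem \cite[Section IV.6]{Galdi}. We have $K_2=1\le K_p$, and $K_p\to1$ as $p\downarrow2$ by Riesz-Thorin interpolation.

The following hypotheses are in force throughout.
\begin{itemize}
\item[\textbf{[N]}] $\nu$ is Lipschitz on $[-1,1]$, $0<\nu_0\le\nu\le\nu_1$, and $0\le\eta\in L^\infty(\Omega)$.
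\item[\textbf{[J]}] $J\in W^{2,1}_{loc}(\mathbb R^d)$ is even.
\item[\textbf{[A]}] $F\in C^2(-1,1)$. The functions $m\geq0$ and $\lambda=mF''$ belong to $C^1[-1,1]$, $m(\pm1)=0$, and $0<\alpha_1\le\lambda(r)+a(x)m(r)\le\alpha_2$ for $x\in\Omega$, $|r|\le1$.
\end{itemize}
For $|\ph|\le1$ define
\begin{gather*}
A(\ph)=\lambda(\ph)+am(\ph),\qquad\bg(\ph)=m(\ph)(\ph\nabla a-\nabla J*\ph),\qquad\bj(\ph)=A(\ph)\nabla\ph+\bg(\ph),\\
\bff(\ph)=\ph\,\nabla J*\ph-\tfrac12\ph^2\nabla a,\qquad\langle\B_\ph\bu,\bv\rangle=(\nu(\ph)\nabla\bu,\nabla\bv)+(\eta\bu,\bv),
\end{gather*}
and $A'(\ph)=\lambda'(\ph)+am'(\ph)$. The field $\bj(\ph)$ is the flux $m(\ph)\nabla\mu$, and $\mu\nabla\ph$ differs from $\bff(\ph)$ by a gradient. By [J], $a$ and $J*\ph$ are bounded in $W^{2,\infty}(\Omega)$. Hence, pointwise,
\begin{equation}\label{point}
|\bg(\ph)|+|\bff(\ph)|\le C,\qquad|\nabla[A(\ph)]|+|\nabla[\bg(\ph)]|\le C(1+|\nabla\ph|).
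\end{equation}
The initial datum always satisfies
\begin{itemize}
\item[\textbf{[I]}] $\ph_0\in H^2(\Omega)$, $|\ph_0|\le1$, and $\bj(\ph_0)\cdot\bn=0$ on $\partial\Omega$.
\end{itemize}

\begin{remark}
For \eqref{log}, [A] holds when $\min a>\theta_c-\theta$. In general [A] follows from the hypotheses listed in \cite[Theorem 3.1]{DG}. The double obstacle potential with a mobility that does not vanish at $\pm1$, also discussed in \cite{DG}, does not satisfy [A] and is not treated here.

The boundary condition in [I] is not listed in \cite{DG}, but \eqref{strong} forces it. Indeed, $\bj(\ph(t))\to\bj(\ph_0)$ in $L^2$ with divergences bounded in $L^2$, so the zero normal trace passes to the limit. It holds, for example, if $\ph_0=1$ near $\partial\Omega$.
\end{remark}

\begin{definition}[Weak and strong solutions]
Let $\bh\in\U_{2,2}$. A weak solution is a pair $(\ph,\bu)\in\W\times L^2(0,T;\V_2)$ with $|\ph|\le1$ and $\ph(0)=\ph_0$ such that, for a.e.\ $t$,
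\begin{gather}
\langle\ph',\zeta\rangle+(\bj(\ph)-\ph\bu,\nabla\zeta)=0\qquad\forall\,\zeta\in V,\label{w1}\\
\B_\ph\bu=\bff(\ph)+\bh\qquad\text{in }\V_2^{-1}.\label{w2}
\end{gather}
It is strong if \eqref{strong} holds. We use the same terms for \eqref{w1} alone when $\bu$ is prescribed.
\end{definition}

When \eqref{E} holds we use the exponents
\[
\beta=1-\frac2q\in[0,1),\qquad\frac1s=\frac\beta d,\qquad\frac1\ell=\frac12-\frac1s,\qquad\frac1\sigma=\frac1s+\frac14 .
\]
The inequality in \eqref{E} reads $d/p\le1+\beta$, and $p>d$ if $s=\infty$. Also $\sigma>4/3$. Therefore
\begin{equation}\label{emb}
\V_p\subset L^s(\Omega)^d,\qquad L^\sigma(\Omega)\subset V',\qquad\|y\|_\ell\le C\|y\|^{1-\beta}\|y\|_V^\beta .
\end{equation}
We often use Young's inequality in the form
\begin{equation}\label{young}
(\omega X^{1-\beta}Y^\beta)^2\le\epsilon Y^2+C_\epsilon\,\omega^qX^2\qquad(\omega,X,Y\ge0).
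\end{equation}

\subsection{Linear estimates}

The two lemmas of this subsection use known techniques. The first combines Meyers' perturbation argument \cite{Mey} with division by the viscosity (compare \cite{Abels}).

\begin{lemma}\label{brink}
Let $\ph$ be measurable with $|\ph|\le1$, and let $\bu\in\V_2$ be the Lax-Milgram solution of $\B_\ph\bu=\bl$.

{\rm(i)} If \eqref{C} holds, then $\|\bu\|_{\V_p}\le C\|\bl\|_{\V_p^{-1}}$, with $C$ independent of $\ph$.

{\rm(ii)} If $\|\ph\|_{H^2}\le M$, then $\|\bu\|_{H^2}\le C_M\|\bl\|$.
\end{lemma}

\begin{proof}
(i) We have $\|\bu\|_6\le C\|\bl\|_{\V_2^{-1}}$. By the Hahn-Banach theorem, $\langle\bl-\eta\bu,\bw\rangle=(\mathbb G,\nabla\bw)$ with $\|\mathbb G\|_p\le C\|\bl\|_{\V_p^{-1}}$. Put $\nu_*=(\nu_0+\nu_1)/2$. Map $\hat\bv$ to the solution of \eqref{stokes} with $\mathbb F=(1-\nu(\ph)/\nu_*)\nabla\hat\bv+\mathbb G/\nu_*$. By \eqref{C} this is a contraction on both $\V_2$ and $\V_p$. Its fixed point is $\bu$, which gives the bound.

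(ii) Let $\pi\in L^2$ be the pressure of mean zero, and write $\nu=\nu(\ph)\in W^{1,6}$, $P=\pi/\nu$. Dividing the test functions by $\nu$ gives
\[
-\Delta\bu+\nabla P=\nu^{-1}\big(\bl-\eta\bu+(\nabla\nu\cdot\nabla)\bu-P\nabla\nu\big).
\]
The right side is bounded in $L^{3/2}$ by $C_M\|\bl\|$. The $W^{2,r}\times W^{1,r}$ estimate for the Stokes problem \cite[Section IV.6]{Galdi}, with $r=3/2$, bounds $\nabla\bu$ and $P$ in $L^3$. The right side is then bounded in $L^2$, and we apply the estimate with $r=2$.
\end{proof}

Next consider, for measurable $\alpha$ with $\alpha_1\le\alpha\le\alpha_2$, the problem
\begin{equation}\label{lin}
\langle y',\zeta\rangle+(\alpha\nabla y-y\bu+\bk,\nabla\zeta)=\langle f,\zeta\rangle\quad\forall\,\zeta\in V,\qquad y(0)=y_0 .
\end{equation}
H\"older estimates for critical solenoidal drifts are known; see \cite{NU}. We prove the version we need, up to the boundary, by the methods of De Giorgi, Nash and Moser \cite{LSU,Nash,Moser}.

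\begin{lemma}\label{par}
Assume \eqref{E} and $\|\bu\|_{L^q(0,T;\V_p)}\le R$. There are $C$ and $\gamma>0$, depending on $\bu$ and $\alpha$ only through $R,\alpha_1,\alpha_2$, such that the following holds.

{\rm(i)} Problem \eqref{lin} has a unique solution in $\W$, and $\|y\|_\W\le C(\|y_0\|+\|\bk\|_{L^2(Q)}+\|f\|_{L^2(0,T;V')})$.

{\rm(ii)} If $y_0=0$, then $\|y\|_{L^\infty(Q_t)}\le C(\|\bk\|_{L^6(Q_t)}+t^{1/8}\|f\|_{L^q(0,t;L^\sigma)})$ for $t\le T$.

{\rm(iii)} If $y_0=0$, then $\sup_t\|y(t)\|_{C^\gamma(\overline\Omega)}\le C(\|\bk\|_{L^\infty(0,T;L^6)}+\|f\|_{L^q(0,T;L^\sigma)})$.
\end{lemma}

\begin{proof}
(i) We have $(y\bu,\nabla y)=0$. Since $1/q+\beta/2=1/2$, \eqref{emb} gives $\|y\bu\|_{L^2(Q)}\le CR\|y\|_{L^\infty(0,T;H)\cap L^2(0,T;V)}$. The Galerkin method and the energy estimate prove the claim.

(ii) The drift also drops out when we test with $(y-k)_+$. If $f=0$, this test and the embedding $L^\infty(0,t;H)\cap L^2(0,t;V)\subset L^{10/3}(Q_t)$ give
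\[
(l-k)\,|Q_t\cap\{y>l\}|^{3/10}\le C\|\bk\|_{L^6(Q_t)}\,|Q_t\cap\{y>k\}|^{1/3},\qquad l>k\ge0.
\]
As $1/3>3/10$, Stampacchia's lemma yields $y\le C\|\bk\|_{L^6(Q_t)}$. The same applies to $-y$.

Now let $\bk=0$. The evolution operator $P(t,\tau)$ of the homogeneous problem is a contraction in $L^\infty$. So is its adjoint, which solves a problem of the same type backwards in time. Hence both are contractions in $L^1$. The energy inequality and Nash's inequality $\|y\|^{1+2/d}\le C\|y\|_V\|y\|_1^{2/d}$ bound both operators from $L^1$ to $L^2$ by $C(t-\tau)^{-d/4}$. Duality, composition and interpolation give $\|P(t,\tau)\|_{L^\sigma\to L^\infty}\le C(t-\tau)^{-d/(2\sigma)}$. Duhamel's formula and H\"older's inequality finish the proof, because $1-\frac1q-\frac d{2\sigma}=\frac12-\frac d8\ge\frac18$.

(iii) We first prove decay of oscillation for bounded solutions of the homogeneous equation. Near $\partial\Omega$, flatten the boundary by a map of Jacobian one and reflect $y$ evenly. This gives an interior equation with a uniformly elliptic measurable matrix and a solenoidal drift. The $L^q_tL^s_x$ norm of the drift is invariant under parabolic scaling. So let $0\le y\le1$ solve such an equation in $D_2$, where $D_\rho=B_\rho\times(-\rho^2,0)$. Replacing $y$ by $1-y$ if necessary, assume that $y\ge1/2$ on at least half of $B_1\times(-4,-1)$. We claim that $y\ge c>0$ in $D_{1/2}$.

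Fix a smooth concave nondecreasing function $G$ on $[0,1]$ with $G(0)=0$ and $G=1$ on $[1/2,1]$. Put $v=\log\frac{1+\epsilon}{G(y)+\epsilon}\ge0$. Then $v$ is a subsolution, with an additional term $c|\nabla v|^2$ on the left side. Let $\zeta$ be a radially nonincreasing cutoff in $B_2$ equal to $1$ on $B_1$, and let $\bar v(t)$ be the mean of $v(t)$ with weight $\zeta^2$. Testing with $\zeta^2$ and using the weighted Poincar\'e inequality, we get
\[
\bar v'+c\int|v-\bar v|^2\zeta^2\le b(t):=C\big(1+\|\bu(t)\|_{L^2(B_2)}^2\big),\qquad\int_{-4}^0b\le C .
\]
The integral on the left is at least $\varrho(t)\bar v^2$, where $\varrho(t)=|B_1\cap\{v(t)=0\}|$ and $\int_{-4}^{-1}\varrho\ge c$. Thus $Y=\bar v-\int_{-4}^tb$ is nonincreasing, and $Y'\le-c\varrho Y^2$ while $Y>0$. It follows that $\bar v\le C$ on $[-1,0]$, and then that $\|v\|_{L^2(D_1)}\le C$.

For $v_k=(v-k)_+$ and a space-time cutoff $\chi$, the drift term in the local energy inequality satisfies
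\[
\Big|\iint(\bu\cdot\nabla v_k)v_k\chi^2\Big|=\Big|\iint v_k^2\chi\,\bu\cdot\nabla\chi\Big|\le CR\,\|\chi v_k\|_{L^\infty_tL^2_x\cap L^2_tH^1_x}\|v_k\nabla\chi\|_{L^2_{t,x}} .
\]
After absorption we obtain the usual Caccioppoli inequality, with a constant depending on $R$. De Giorgi's iteration gives $\sup_{D_{1/2}}v\le C\|v\|_{L^2(D_1)}\le C$. Letting $\epsilon\to0$ proves the claim. By iteration, the oscillation on a cylinder of radius $\rho$ is at most $C(\rho/\rho_1)^{\gamma_0}$ times the oscillation on the cylinder of radius $\rho_1>\rho$, for some $\gamma_0>0$.

Now normalise the sum of the norms of $\bk$ and $f$ to $1$. Fix $t$, a point $x\in\overline\Omega$ and a small $\rho$. If $t\le\rho$, then $\|y(t)\|_\infty\le C\rho^{1/8}$ by (ii). Otherwise write $y=y_1+y_2$ on $(t-\rho,t)$, where $y_2$ solves the equation in \eqref{lin} with $y_2(t-\rho)=0$. Then $|y_2|\le C\rho^{1/8}$ by (ii), and $y_1$ is a bounded homogeneous solution. Taking $\rho_1=\sqrt\rho$, we see that the oscillation of $y(t)$ on $\Omega\cap B_\rho(x)$ is at most $C(\rho^{1/8}+\rho^{\gamma_0/2})$.
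\end{proof}

We also use the following special case of the $L^p$ theory for the conormal problem \cite{DK,DZ}:
\begin{equation}\label{MR}
\text{if }\alpha\in C(\overline Q),\ \bu=0,\ f=0,\ y_0=0\text{ and }\bk\in L^6(Q)^d\text{ in \eqref{lin}, then }\nabla y\in L^6(Q)^d.
\end{equation}

\subsection{Existence of a weak solution}

\begin{prop}\label{weak}
Assume \eqref{E}. For each $\bu\in L^q(0,T;\V_p)$, equation \eqref{w1} has a weak solution. If \eqref{C} also holds, the system \eqref{w1}--\eqref{w2} has a weak solution for each $\bh\in\U$.
\end{prop}

\begin{proof}
Let $\mathcal K=\{\phi\in L^2(Q):|\phi|\le1\}$. Given $\phi\in\mathcal K$, let $\bu$ be the prescribed field in the first case, and $\B_\phi^{-1}(\bff(\phi)+\bh)$ in the second. By Lemma \ref{brink}, $\bu$ is bounded in $L^q(0,T;\V_p)$ independently of $\phi$. Solve \eqref{lin} with $\alpha=A(\phi)$, $\bk=\bg(\phi)$, $f=0$, $y_0=\ph_0$, and put $\mathcal T\phi=\max\{-1,\min\{y,1\}\}$. The functions $y$ are bounded in $\W$, so $\mathcal T\mathcal K$ is relatively compact in $L^2(Q)$.

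If $\phi_n\to\phi$ in $\mathcal K$, then along a subsequence the coefficients converge boundedly a.e., $\bu_n$ converges weakly, and $y_n$ converges weakly in $\W$ and strongly in $L^2(Q)$. We can pass to the limit in both linear problems, and their unique solvability shows that $\mathcal T$ is continuous. Schauder's theorem gives $\phi=\mathcal T\phi$. On $\{|y|>1\}$ we have $\phi=\pm1$, hence $\bg(\phi)=0$. Testing with $(y-1)_+$ and $(-y-1)_+$ gives $|y|\le1$, so $y=\phi$.
\end{proof}

\begin{remark}\label{closed}
The same passage to the limit shows that the set of triples $(\ph,\bu,\bh)$ for which $(\ph,\bu)$ is a weak solution is weakly sequentially closed in $\W\times L^2(0,T;\V_2)\times\U_{2,2}$. Neither \eqref{E} nor \eqref{C} is needed for this.
\end{remark}

\section{Existence and Uniqueness of a Strong Solution}

Condition \eqref{E} is assumed in this section.

\begin{theorem}[Strong solution and stability]\label{st}
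Assume \eqref{E} and \eqref{C}. For every $\bh\in\U$ there is exactly one weak solution $\mathcal S(\bh)=(\ph,\bu)$. For forces of norm at most $R$ in $\U$,
\begin{gather}
\|\ph\|_{L^\infty(0,T;H^2)}+\|\ph\|_{L^2(0,T;W^{2,6})}+\|\ph'\|_{L^2(0,T;V)}+\|\bu\|_{L^q(0,T;\V_p)}\le C_R,\label{bound}\\
\|\mathcal S(\bh_1)-\mathcal S(\bh_2)\|_\Z\le C_R\|\bh_1-\bh_2\|_\U.\label{lip}
\end{gather}
If moreover $\bh\in L^r(0,T;L^2)$ with $1\le r\le\infty$, then $\bu\in L^r(0,T;H^2)$. If $\bh\in L^\infty(0,T;\V_2^{-1})$, then $\ph'\in L^\infty(0,T;H)$.
\end{theorem}

For the forces considered in \cite{DG}, the last two assertions give the remaining regularity stated in \cite[Theorem 3.1]{DG}.

\subsection{Estimates in terms of the divergence of the flux}

Part (i) of the next lemma uses the Kirchhoff transform, as in \cite{SFG,DG}. Part (iii) adapts the small oscillation argument of Ladyzhenskaya and Ural'tseva \cite[Chapter II]{LSU}.

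\begin{lemma}\label{ell}
Let $\ph\in V$ with $|\ph|\le1$, and $z\in H$, satisfy
\begin{equation}\label{z}
(\bj(\ph),\nabla\zeta)=-(z,\zeta)\qquad\forall\,\zeta\in V.
\end{equation}

{\rm(i)} If $z\in L^r$ with $2\le r<\infty$, then $\|\ph\|_{W^{2,r}}+\|\nabla\ph\|_{2r}^2\le C_r(1+\|z\|_r)$.

{\rm(ii)} If $z\in V$ and $\bu\in\V_p$, then
\[
\|\bu\cdot\nabla\ph\|_V+\big\||\bu||\nabla\ph|^2\big\|\le C\|\bu\|_{\V_p}(1+\|z\|)^{1-\beta}(1+\|z\|_V)^\beta .
\]

{\rm(iii)} If $z\in V$ and $\|\ph\|_{C^\gamma(\overline\Omega)}\le M$, then $\|z\nabla\ph\|\le\epsilon\|\nabla z\|+C(\epsilon,\gamma,M)\|z\|$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
(i) Put $w=\int_0^\ph(\lambda(\tau)+am(\tau))\,d\tau$ and $b(\ph)=\int_0^\ph m(\tau)\,d\tau$. Then $|w|\le C$ and
\[
\nabla w=A(\ph)\nabla\ph+b(\ph)\nabla a,\qquad\bj(\ph)=\nabla w+\mathbf r,\qquad\mathbf r=\bg(\ph)-b(\ph)\nabla a .
\]
Thus $\Delta w=z-\nabla\cdot\mathbf r$ and $\partial_\bn w=-\mathbf r\cdot\bn$. By \eqref{point}, $|\mathbf r|+|\nabla\mathbf r|\le C(1+|\nabla w|)$. Whenever $\nabla w\in L^r$, regularity for the Neumann problem gives
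\[
\|w\|_{W^{2,r}}\le C(1+\|z\|_r+\|\nabla w\|_r).
\]
Using this successively with the exponents $2$, $\min\{r,6\}$ and $r$ shows that $w\in W^{2,r}$. The Gagliardo-Nirenberg inequality $\|\nabla w\|_{2r}^2\le C\|w\|_\infty\|w\|_{W^{2,r}}$ allows us to absorb $\|\nabla w\|_r$, and proves the estimate with $w$ in place of $\ph$. Differentiating $\nabla\ph=(\nabla w-b(\ph)\nabla a)/A(\ph)$ gives $|\nabla^2\ph|\le C(1+|\nabla^2w|+|\nabla w|^2)$, and (i) follows.

(ii) Let $N=(1+\|z\|)^{1-\beta}(1+\|z\|_V)^\beta$. By (i) and \eqref{emb}, $\|\ph\|_{W^{2,\ell}}+\|\nabla\ph\|_{2\ell}^2\le CN$. Since $1/s+1/\ell=1/2$, this bounds all terms in which $\bu$ is not differentiated. For $|\nabla\bu||\nabla\ph|$ we need $\|\nabla\ph\|_{2p/(p-2)}\le CN$. By \eqref{E}, $1/\ell-1/d\le1/2-1/p$. Sobolev's embedding therefore gives the bound, except when $p=2$ and equality holds. In that case $d=3$, $q=4$, $\beta=1/2$, and
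\[
\|\nabla\ph\|_\infty\le C\|\nabla\ph\|_6^{1/2}\|\ph\|_{W^{2,6}}^{1/2}\le C(1+\|z\|)^{1/2}(1+\|z\|_6)^{1/2}\le CN .
\]

(iii) By (i) with $r=6$, the field $\bj=\bj(\ph)$ is bounded. So \eqref{z} extends to $\zeta\in W^{1,3/2}$. The choice $\zeta=z|z|$ gives
\begin{equation}\label{cube}
\|z\|_3^3\le2\|z\bj\|\,\|\nabla z\| .
\end{equation}
Given $\delta>0$, extend and mollify $\ph$ to obtain $\chi$ with $\|\ph-\chi\|_\infty\le\delta$ and $\|\nabla\chi\|_\infty\le C(\delta,\gamma,M)$. The choice $\zeta=(\ph-\chi)z^2$ and \eqref{cube} give
\[
\int_\Omega z^2\,\bj\cdot\nabla(\ph-\chi)=-\int_\Omega(\ph-\chi)(z^3+2z\,\bj\cdot\nabla z)\le4\delta\|z\bj\|\,\|\nabla z\| .
\]
Since $\nabla\ph=(\bj-\bg(\ph))/A(\ph)$, we have $\bj\cdot\nabla(\ph-\chi)\ge|\bj|^2/(2\alpha_2)-C(\delta,\gamma,M)$. Hence
\[
\|z\bj\|\le8\alpha_2\delta\|\nabla z\|+C(\delta,\gamma,M)\|z\|.
\]
Finally, $|\nabla\ph|\le C(1+|\bj|)$.
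\end{proof}

\subsection{The equation with a prescribed velocity}

\begin{prop}\label{conv}
If $\|\bu\|_{L^q(0,T;\V_p)}\le R$, then \eqref{w1} has exactly one weak solution, and \eqref{bound} holds.
\end{prop}

\begin{proof}
\textbf{(H\"older bound.)} Let $\ph$ be any weak solution. Then $y=\ph-\ph_0$ solves \eqref{lin} with
\[
\alpha=A(\ph),\qquad\bk=A(\ph)\nabla\ph_0+\bg(\ph),\qquad f=-\bu\cdot\nabla\ph_0,\qquad y_0=0 .
\]
Since $\nabla\ph_0\in L^6$, Lemma \ref{par}(iii) gives
\begin{equation}\label{hold}
\sup_t\|\ph(t)\|_{C^\gamma(\overline\Omega)}\le C_R,\qquad\gamma=\gamma(R)>0 .
\end{equation}
Together with $\ph\in C([0,T];H)$, this implies $\ph\in C(\overline Q)$.

\textbf{(A comparison estimate.)} Let $\ph_1,\ph_2\in\W$, with $|\ph_i|\le1$, satisfy \eqref{w1} with velocities $\bu_1,\bu_2$. We allow a source $f\in L^2(0,T;H)$ in the equation for $\ph_2$, and we assume $\nabla\ph_2\in L^4(0,T;L^6)$. Test the difference of the equations with $\psi=\ph_1-\ph_2$. Using
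\[
\|(A(\ph_1)-A(\ph_2))\nabla\ph_2\|\le C\|\nabla\ph_2\|_6\|\psi\|^{1/2}\|\psi\|_V^{1/2},\qquad\|\bg(\ph_1)-\bg(\ph_2)\|\le C\|\psi\|,
\]
we find
\[
\frac d{dt}\|\psi\|^2+\alpha_1\|\nabla\psi\|^2\le C(1+\|\nabla\ph_2\|_6^4)\|\psi\|^2+C\|\bu_1-\bu_2\|^2+2\|f\|\|\psi\| .
\]
Hence, with $C$ depending on $\|\nabla\ph_2\|_{L^4(0,T;L^6)}$,
\begin{equation}\label{comp}
\|\psi\|_{L^\infty(0,t;H)\cap L^2(0,t;V)}\le C\big(\|\psi(0)\|+\|\bu_1-\bu_2\|_{L^2(Q_t)}+\|f\|_{L^1(0,t;H)}\big).
\end{equation}

\textbf{(Regularity for a smooth velocity.)} Let $\bu$ be smooth on $\overline Q$. The constants in this step may depend on its derivatives. The function $\ph-\ph_0$ also solves \eqref{lin} with no drift, with $f=0$, and with $\bk=A(\ph)\nabla\ph_0+\bg(\ph)-\ph\bu\in L^6(Q)^d$. So $\nabla\ph\in L^6(Q)^d$ by \eqref{MR}.

By [I], the time-independent function $\ph_0$ solves \eqref{w1} with the source $\bu\cdot\nabla\ph_0-\nabla\cdot\bj(\ph_0)\in L^\infty(0,T;H)$. Thus \eqref{comp} gives $\|\ph(\tau)-\ph_0\|\le C\tau$. Applying \eqref{comp} to $\ph(\cdot+\tau)$ and $\ph$, and dividing by $\tau$, we obtain $\ph'\in L^\infty(0,T;H)\cap L^2(0,T;V)$. In particular $\ph\in C([0,T];V)$.

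It follows that $z=\ph'+\bu\cdot\nabla\ph$ belongs to $L^\infty(0,T;H)$, and it satisfies \eqref{z} for a.e.\ $t$. Lemma \ref{ell}(i) gives $\ph\in L^\infty(0,T;H^2)$, whence $z\in L^2(0,T;V)$. Moreover $\|\partial_t\bg(\ph)\|\le C\|\ph'\|$, and
\[
\partial_t\bj(\ph)=A(\ph)\nabla\ph'+A'(\ph)\ph'\nabla\ph+\partial_t\bg(\ph)\in L^2(Q)^d .
\]
Differentiating \eqref{z} shows that $z\in\W$ and $\langle z',\zeta\rangle=-(\partial_t\bj(\ph),\nabla\zeta)$. By [I], $z(0)=\nabla\cdot\bj(\ph_0)\in H$.

\textbf{(Uniform estimate.)} The velocity is still smooth, but the constants now depend on it only through $R$. Take $\zeta=z$ and substitute $\ph'=z-\bu\cdot\nabla\ph$ in $\partial_t\bj(\ph)$. This gives
\[
\frac12\frac d{dt}\|z\|^2+\alpha_1\|\nabla z\|^2\le C\Big(\|z\nabla\ph\|+\|z\|+\|\bu\cdot\nabla\ph\|_V+\big\||\bu||\nabla\ph|^2\big\|\Big)\|\nabla z\| .
\]
We estimate the first term by Lemma \ref{ell}(iii) and \eqref{hold}, and the last two by Lemma \ref{ell}(ii) and \eqref{young}. The result is linear in $\|z\|^2$:
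\[
\frac d{dt}\|z\|^2+\alpha_1\|\nabla z\|^2\le C_R\big(1+\|\bu\|_{\V_p}^q\big)\big(1+\|z\|^2\big).
\]
By Gronwall's lemma, $z$ is bounded in $L^\infty(0,T;H)\cap L^2(0,T;V)$. Lemma \ref{ell}(i) with $r=2$ and $r=6$ bounds the first two terms of \eqref{bound}. Lemma \ref{ell}(ii) bounds $\bu\cdot\nabla\ph$, and hence $\ph'$, in $L^2(0,T;V)$.

\textbf{(General velocity.)} Choose smooth $\bu_n\to\bu$ in $L^q(0,T;\V_p)$, and let $\ph_n$ be weak solutions given by Proposition \ref{weak}. They satisfy \eqref{bound} uniformly in $n$. If $\ph$ is any weak solution for $\bu$, then \eqref{comp} with $\ph_1=\ph$ and $\ph_2=\ph_n$ shows that $\ph_n\to\ph$ in $C([0,T];H)$. So $\ph$ is unique and satisfies \eqref{bound}.
\end{proof}

\subsection{Continuous dependence}

Assume also \eqref{C}. Let $\bar\ph,\phi\in L^\infty(0,T;H^2)$ with $|\bar\ph|\le1$, and let $\bar\bu\in L^q(0,T;\V_p)$. For
\[
\F=(\bk,f,\bl)\in\mathcal Y:=L^6(Q)^d\times L^q(0,T;L^\sigma)\times\U
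\]
consider the triangular system
\begin{equation}\label{tri}
\B_{\bar\ph}\bw=\bl,\qquad\langle\psi',\zeta\rangle+(A(\bar\ph)\nabla\psi-\psi\bar\bu+\bk,\nabla\zeta)=(f-\bw\cdot\nabla\phi,\zeta)\quad\forall\,\zeta\in V,\qquad\psi(0)=0 .
\end{equation}
We have $\|\bw\cdot\nabla\phi\|_\sigma\le C\|\bw\|_{\V_p}\|\nabla\phi\|_4$. So by Lemmas \ref{brink} and \ref{par} the system has a unique solution, and
\begin{equation}\label{triest}
\|(\psi,\bw)\|_\Z\le C\|\F\|_{\mathcal Y}.
\end{equation}
The same estimate holds on every interval $(0,t)$, with $C$ independent of $t\le T$.

\begin{lemma}\label{volt}
Let $(\psi,\bw)\in\Z$ solve \eqref{tri} with $\F=\F_0+(\bk_1,0,\bl_1)$, where
\begin{equation}\label{feed}
\|\bk_1(t)\|_6\le C\|\psi(t)\|_\infty,\qquad\|\bl_1(t)\|_{\V_p^{-1}}\le\omega(t)\|\psi(t)\|_\infty,\qquad\omega\in L^q(0,T).
\end{equation}
Then $\|(\psi,\bw)\|_\Z\le C\|\F_0\|_{\mathcal Y}$, where $C$ depends on $\bar\ph,\phi,\bar\bu,\omega$ only through their norms.
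\end{lemma}

\begin{proof}
Put $M(t)=\|\psi\|_{L^\infty(Q_t)}$. By \eqref{triest} on $(0,t)$,
\[
M(t)\le C\|\F_0\|_{\mathcal Y}+C\|M\|_{L^6(0,t)}+C\|\omega M\|_{L^q(0,t)}.
\]
H\"older's inequality then gives
\begin{equation}\label{gron}
M(t)^{6q}\le C\|\F_0\|_{\mathcal Y}^{6q}+C\int_0^t(1+\omega^q)M^{6q}.
\end{equation}
Gronwall's lemma yields $M(T)\le C\|\F_0\|_{\mathcal Y}$. Now apply \eqref{triest} again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{st}]
A weak solution exists by Proposition \ref{weak}. For every weak solution, Lemma \ref{brink}(i) gives $\|\bu\|_{L^q(0,T;\V_p)}\le C(1+\|\bh\|_\U)$. Proposition \ref{conv} then gives \eqref{bound}.

Let $(\ph_i,\bu_i)$, $i=1,2$, be weak solutions with forces $\bh_i$. Their difference solves \eqref{tri} with $(\bar\ph,\bar\bu,\phi)=(\ph_1,\bu_1,\ph_2)$ and $\F=(0,0,\bh_1-\bh_2)+(\bk_1,0,\bl_1)$, where
\[
\bk_1=(A(\ph_1)-A(\ph_2))\nabla\ph_2+\bg(\ph_1)-\bg(\ph_2),\qquad\bl_1=(\B_{\ph_2}-\B_{\ph_1})\bu_2+\bff(\ph_1)-\bff(\ph_2).
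\]
By \eqref{bound}, condition \eqref{feed} holds with $\omega=C(1+\|\bu_2\|_{\V_p})$. Lemma \ref{volt} gives \eqref{lip} and uniqueness.

Finally, Lemma \ref{brink}(ii) gives $\|\bu\|_{H^2}\le C(1+\|\bh\|)$ for a.e.\ $t$. Also $\|\ph'\|\le\|\nabla\cdot\bj(\ph)\|+\|\bu\|_4\|\nabla\ph\|_4\le C(1+\|\bh\|_{\V_2^{-1}})$.
\end{proof}

\section{Sharpness of the Condition on the Force}

We now prove Theorem \ref{main}(b). Condition \eqref{C} is not assumed. Since $p,q\ge2$, condition \eqref{E} fails in two cases: either $d=3$ and $2/q+3/p>2$, or $(p,q)=(d,2)$.

\subsection{The supercritical range}

Supercritical solenoidal drifts are known to destroy continuity for linear equations \cite{SVZ,Wu}. We use the same mechanism: the flow brings regions with different values of $\ph$ together faster than diffusion can act. An exponential barrier allows us to do this for the nonlinear system, from any nonconstant datum and with a small force.

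\begin{theorem}[Loss of continuity]\label{blow}
Let $d=3$, $2\le p,q<\infty$ and $2/q+3/p>2$. Let $\ph_0$ satisfy {\rm[I]} and be nonconstant. There is $x_0\in\Omega$ and, for each small $t_*>0$, a force $\bh_*$ on $(0,t_*)$ such that:

{\rm(i)} $\|\bh_*\|_{L^q(0,t_*;\V_p^{-1})}\to0$ as $t_*\to0$;

{\rm(ii)} for every weak solution whose force equals $\bh_*$ on $(0,t_*)$, the function $\ph$ is continuous on $\overline\Omega\times[0,t_*)$ and has no limit at $(x_0,t_*)$.

\noindent Consequently, the forces that admit a strong solution form a meagre subset of $\U_{p,q}$.
\end{theorem}

\begin{proof}
\textbf{(Construction.)} Since $\ph_0\in W^{1,6}$, it is differentiable almost everywhere. Choose a point of differentiability $x_0$ with $\nabla\ph_0(x_0)=\kappa\be$, where $\kappa>0$ and $|\be|=1$. Put $\Lambda=|\log t_*|>4$ and
\[
r(t)=(t_*-t)^{1/2}\log^2(t_*-t),\qquad r_0=r(0),\qquad x_\pm(t)=x_0\pm4r(t)\be .
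\]
Then $0\le-r'\le r/(t_*-t)$ and $\int_0^{t_*}r^{-2}=1/(3\Lambda^3)$. For small $t_*$ we have $B_{6r_0}(x_0)\subset\Omega$, $2\kappa r_0<1$, and
\begin{equation}\label{gap}
\pm(\ph_0-\ph_0(x_0))\ge2\kappa r_0\qquad\text{on }B_{r_0}(x_\pm(0)).
\end{equation}
Take a solenoidal $\mathbf Y\in C_c^\infty(B_6)^3$ with $\mathbf Y=\pm4\be$ on $B_1(\pm4\be)$. It is obtained by cutting off the vector potentials $\pm2\be\times x$. Put
\[
\bu(x,t)=r'(t)\,\mathbf Y\big((x-x_0)/r(t)\big),\qquad0\le t<t_* .
\]
Let $\ph$ be the solution of \eqref{w1} given by Proposition \ref{conv} on each interval $[0,t]$, $t<t_*$. Define $\bh_*=\B_\ph\bu-\bff(\ph)$. With $\tau=t_*-t$,
\[
\|\bh_*(t)\|_{\V_p^{-1}}\le C\big(1+|r'|r^{3/p-1}\big)\le C\big(1+\tau^{\frac3{2p}-1}|\log\tau|^{6/p}\big).
\]
The hypothesis says that $q(1-\frac3{2p})<1$, so (i) follows. On each $(0,t)$ with $t<t_*$, the force $\bh_*$ is bounded in $\V_2^{-1}$. By Theorem \ref{st} with the exponents $(2,4)$, the pair $(\ph,\bu)$ is the only weak solution there.

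\textbf{(The barrier.)} Let $\mathrm D=\partial_t+\bu\cdot\nabla$. For a smooth function $\Phi$ and $\chi=\ph-\Phi$, the equation and \eqref{point} give, almost everywhere,
\begin{equation}\label{sub}
\mathrm D\chi-\nabla\cdot(A(\ph)\nabla\chi)\le-\mathrm D\Phi+C_0\big(1+|\Delta\Phi|+|\nabla\Phi|^2\big)+C_0(1+|\nabla\Phi|)|\nabla\chi|,
\end{equation}
with $C_0$ independent of $t_*$. Put $y=x-x_-(t)$ and consider the tube $|y|\le r(t)$. In the tube $\bu=x_-'$, so $\mathrm Dy=0$. Define
\begin{gather*}
\Theta(t)=46\,C_0\Lambda^2\int_0^tr^{-2},\qquad E=3\exp\Big(\Theta(t)+\Lambda\Big(\frac{|y|^2}{r^2}-1\Big)\Big),\\
\Phi=\ph_0(x_0)-2\kappa r_0+C_0t+E .
\end{gather*}
For small $t_*$ we have $0\le\Theta\le1$, so $E\le9$ in the tube. There $|\Delta E|\le10\Lambda^2r^{-2}E$ and $|\nabla E|^2\le36\Lambda^2r^{-2}E$. Since $r'\le0$, also $\mathrm DE\ge\Theta'E$. Therefore
\[
\mathrm D\Phi\ge C_0(1+|\Delta\Phi|+|\nabla\Phi|^2).
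\]
On the lateral boundary of the tube $E\ge3$, so $\Phi>1\ge\ph$. At $t=0$ we have $\Phi\ge\ph_0$ by \eqref{gap}. We may thus test \eqref{sub} with $\chi_+$, extended by zero outside the tube. On each compact subinterval of $[0,t_*)$ this gives $\frac d{dt}\|\chi_+\|^2\le C\|\chi_+\|^2$. Hence $\ph\le\Phi$ in the tube.

At $y=0$ we have $E\le9e^{-\Lambda}=9t_*$. Since $r_0=t_*^{1/2}\Lambda^2$, for small $t_*$ we obtain
\[
\ph(x_-(t),t)\le\ph_0(x_0)-2\kappa r_0+(C_0+9)t_*\le\ph_0(x_0)-\kappa r_0 .
\]
The same argument for $-\ph$ gives $\ph(x_+(t),t)\ge\ph_0(x_0)+\kappa r_0$. Both points $x_\pm(t)$ tend to $x_0$, which proves (ii).

\textbf{(Category.)} Let $\mathcal G_n\subset\U_{p,q}$ be the set of forces that admit a weak solution with $\|\ph\|_{L^\infty(0,T;H^2)}+\|\ph'\|_{L^2(0,T;V)}\le n$. It is closed by Remark \ref{closed}. Given any force, replace it by $\bh_*$ on $(0,t_*)$. By (i) and $q<\infty$, the change tends to zero in $\U_{p,q}$ as $t_*\to0$. Strong solutions are continuous on $\overline Q$, so by (ii) the new force lies in no $\mathcal G_n$. Hence every $\mathcal G_n$ is nowhere dense.
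\end{proof}

\subsection{The excluded endpoint}

\begin{theorem}\label{end}
Let $d\in\{2,3\}$. There are $\ph_0$ satisfying {\rm[I]} and $\bh\in\U_{d,2}$ for which no strong solution exists.
\end{theorem}

\begin{proof}
Fix a ball $B\Subset\Omega$ with centre $x_0$, and a solenoidal $\mathbf Y_0\in C_c^\infty(B_2)^d$ equal to $\be_1$ on $B_1$. For large $n_0$, the field
\[
\bu_0=\sum_{n\ge n_0}n^{-1}\mathbf Y_0\big(2^n(x-x_0)\big)
\]
is supported in $B$. The gradients of its terms live on disjoint annuli and have $L^d$ norms $C/n$, so $\bu_0\in\V_d$. Its first component $u_{0,1}$ is unbounded, because $\sum1/n$ diverges.

We claim that $\bu_0\cdot\nabla\phi\notin V$ for some $\phi\in H_0^2(B)$. Otherwise the closed graph theorem gives $\|\bu_0\cdot\nabla\phi\|_V\le C\|\phi\|_{H^2}$ for all such $\phi$. Insert $\phi=N^{-2}\zeta e^{iNx_1}$ with $\zeta\in C_c^\infty(B)$, and let $N\to\infty$. We get $\|u_{0,1}\zeta\|\le C\|\zeta\|$, which is impossible for an unbounded function.

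Scale this $\phi$ so that $|\phi|\le1$. Put $\ph_0=\phi+\chi$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ on $B$ and $\chi=1$ near $\partial\Omega$. Then [I] holds and $X:=\bu_0\cdot\nabla\ph_0\in H\setminus V$. Hence there are $\zeta_n\in V$ with $\|\zeta_n\|_{V'}\le1$ and $(X,\zeta_n)\ge n$. Choose $\tau_n\downarrow0$ so that the intervals $I_n=(\tau_n,2\tau_n)\subset(0,T)$ are disjoint and $\tau_n^{1/4}\|\zeta_n\|_V\to0$. Set
\[
\varrho=\sum_nn^{-1}\tau_n^{-1/2}\mathbf 1_{I_n}\in L^2(0,T),\qquad\bh=\varrho(t)\,\B_{\ph_0}\bu_0\in\U_{d,2}.
\]

Suppose that $(\ph,\bu)$ is a strong solution. Then $\|\ph(t)-\ph_0\|_V\le Ct^{1/2}$, and Agmon's inequality gives $\|\ph(t)-\ph_0\|_\infty\le Ct^{1/4}$. From
\[
\B_\ph(\bu-\varrho\bu_0)=\bff(\ph)+\varrho(\B_{\ph_0}-\B_\ph)\bu_0
\]
we get $\|\bu-\varrho\bu_0\|_{\V_2}\le C(1+t^{1/4}\varrho)$. So \eqref{w1} yields
\[
|(\ph',\zeta_n)+\varrho(X,\zeta_n)|=|(\ph\bu-\varrho\ph_0\bu_0-\bj(\ph),\nabla\zeta_n)|\le C(1+t^{1/4}\varrho)\|\zeta_n\|_V .
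\]
Integrating over $I_n$ and dividing by $\tau_n^{1/2}$, we obtain
\[
1\le\|\ph'\|_{L^2(I_n;V)}+C\tau_n^{1/4}\|\zeta_n\|_V .
\]
The right side tends to zero, a contradiction.
\end{proof}

\section{The Optimal Control Problem}

From now on we assume \eqref{E} and \eqref{C}. Let $\ph_d\in L^2(Q)$, $\bu_d\in L^2(Q)^d$ and $\ph_\Omega\in H$. The problem (OCP) is to minimise
\[
\mathcal J(\bU)=\frac12\Big(\|\ph-\ph_d\|_{L^2(Q)}^2+\|\bu-\bu_d\|_{L^2(Q)}^2+\|\ph(T)-\ph_\Omega\|^2+\|\bU\|_{L^2(Q)}^2\Big),\qquad(\ph,\bu)=\mathcal S(\bU),
\]
over a set $\U_{ad}$ with the following property.
\begin{itemize}
\item[\textbf{[U]}] $\U_{ad}$ is a nonempty closed convex subset of $L^2(Q)^d$. Each subset of $\U_{ad}$ that is bounded in $L^2(Q)^d$ defines a bounded set of forces in $\U$.
\end{itemize}
With $(p,q)=(2,4)$, this covers bounded box constraints for $d=2,3$ and every viscosity ratio, with or without a divergence constraint. With $q=2$ and $d<p\le6$, it covers every nonempty closed convex set, including $L^2(Q)^d$ itself. The second choice is always available when $d=2$. When $d=3$ it requires \eqref{C} for some $p\in(3,6]$.

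\begin{theorem}[Existence of an optimal control]
Under \eqref{E}, \eqref{C} and {\rm[U]}, the problem {\rm(OCP)} has a solution.
\end{theorem}

\begin{proof}
A minimising sequence $\bU_n$ is bounded in $L^2(Q)^d$, hence in $\U$. Along a subsequence, $\bU_n\rightharpoonup\bar\bU\in\U_{ad}$ in $L^2(Q)^d$, and by \eqref{bound} the states converge weakly in $\W\times L^2(0,T;\V_2)$. By Remark \ref{closed} and uniqueness, their limit is $\mathcal S(\bar\bU)$. Each term of $\mathcal J$ is lower semicontinuous under these convergences.
\end{proof}

\subsection{The linearised system and differentiability}

In the rest of the paper $\nu\in C^1[-1,1]$. Fix $\bar\bU\in\U$ and $(\bar\ph,\bar\bu)=\mathcal S(\bar\bU)$. The derivatives of $\bg$ and $\bff$ are
\begin{align*}
\bg'(\bar\ph)\psi&=m'(\bar\ph)\psi\,(\bar\ph\nabla a-\nabla J*\bar\ph)+m(\bar\ph)(\psi\nabla a-\nabla J*\psi),\\
\bff'(\bar\ph)\psi&=\psi\,\nabla J*\bar\ph+\bar\ph\,\nabla J*\psi-\bar\ph\psi\nabla a .
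\end{align*}
They are bounded on every $L^r(\Omega)$, $1\le r\le\infty$. Put
\[
\mathbf K\psi=A'(\bar\ph)\psi\nabla\bar\ph+\bg'(\bar\ph)\psi,\qquad\langle\mathbf L\psi,\bv\rangle=(\bff'(\bar\ph)\psi,\bv)-(\nu'(\bar\ph)\psi\nabla\bar\bu,\nabla\bv).
\]
The linearised system with data $\F_0=(\bk_0,f_0,\bl_0)$ is
\begin{equation}\label{L}
\begin{gathered}
\langle\psi',\zeta\rangle+(A(\bar\ph)\nabla\psi-\psi\bar\bu+\mathbf K\psi+\bk_0,\nabla\zeta)=(f_0-\bw\cdot\nabla\bar\ph,\zeta)\qquad\forall\,\zeta\in V,\\
\B_{\bar\ph}\bw=\mathbf L\psi+\bl_0,\qquad\psi(0)=0 .
\end{gathered}
\end{equation}

\begin{prop}\label{linear}
For each $\F_0\in\mathcal Y$, the system \eqref{L} has a unique solution in $\Z$, and $\|(\psi,\bw)\|_\Z\le C\|\F_0\|_{\mathcal Y}$.
\end{prop}

\begin{proof}
The system is \eqref{tri} with $\phi=\bar\ph$ and $\F=\F_0+(\mathbf K\psi,0,\mathbf L\psi)$. Condition \eqref{feed} holds with $\omega=C(1+\|\bar\bu\|_{\V_p})$. So Lemma \ref{volt} gives the estimate and uniqueness.

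For existence, map $\hat\psi\in L^\infty(Q)$ to the component $\psi$ of the solution of \eqref{tri} with $\F=\F_0+(\mathbf K\hat\psi,0,\mathbf L\hat\psi)$. As in \eqref{gron},
\[
\|\psi_1-\psi_2\|_{L^\infty(Q_t)}^{6q}\le C\int_0^t(1+\omega(\tau)^q)\|\hat\psi_1-\hat\psi_2\|_{L^\infty(Q_\tau)}^{6q}\,d\tau .
\]
The $n$th iterate therefore has Lipschitz constant at most $(C^n/n!)^{1/(6q)}$. It is a contraction for large $n$, so the map has a fixed point.
\end{proof}

\begin{theorem}[Differentiability of the control-to-state operator]\label{diff}
Assume \eqref{E}, \eqref{C} and $\nu\in C^1[-1,1]$. Then $\mathcal S:\U\to\Z$ is Fr\'echet differentiable, and $\mathcal S'(\bar\bU)\bh$ is the solution of \eqref{L} with data $(0,0,\bh)$.
\end{theorem}

\begin{proof}
Let $\epsilon=\|\bh\|_\U\le1$ and $(\ph,\bu)=\mathcal S(\bar\bU+\bh)$. Put $\rho=\ph-\bar\ph$ and $\mathbf y=\bu-\bar\bu$. Then $(\rho,\mathbf y)$ solves \eqref{L} with data $(\bk_0,f_0,\bl_0+\bh)$, where
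\begin{align*}
\bk_0&=(A(\ph)-A(\bar\ph))\nabla\rho+[A(\ph)-A(\bar\ph)-A'(\bar\ph)\rho]\nabla\bar\ph+[\bg(\ph)-\bg(\bar\ph)-\bg'(\bar\ph)\rho],\\
f_0&=-\mathbf y\cdot\nabla\rho,\\
\bl_0&=\nabla\cdot\big((\nu(\ph)-\nu(\bar\ph))\nabla\mathbf y+[\nu(\ph)-\nu(\bar\ph)-\nu'(\bar\ph)\rho]\nabla\bar\bu\big)+[\bff(\ph)-\bff(\bar\ph)-\bff'(\bar\ph)\rho].
\end{align*}
By Proposition \ref{linear}, it suffices to show that $\|(\bk_0,f_0,\bl_0)\|_{\mathcal Y}=o(\epsilon)$.

By \eqref{lip}, $\|\rho\|_{L^\infty(Q)}+\|\mathbf y\|_{L^q(0,T;\V_p)}\le C\epsilon$. Since $m'$, $\lambda'$ and $\nu'$ are uniformly continuous, each square bracket is $o(\epsilon)$ in $L^\infty(Q)$. The inequality $\|\nabla\rho\|_4^2\le C\|\rho\|_\infty\|\rho\|_{H^2}$ and \eqref{bound} give
\[
\|\nabla\rho\|_{L^\infty(0,T;L^4)}\le C\epsilon^{1/2},\qquad\|\nabla\rho\|_{L^6(Q)}^6\le\|\nabla\rho\|_{L^\infty(0,T;L^4)}^4\|\nabla\rho\|_{L^2(0,T;L^\infty)}^2\le C\epsilon^2 .
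\]
Hence
\[
\|\bk_0\|_{L^6(Q)}\le C\epsilon^{4/3}+o(\epsilon),\qquad\|f_0\|_{L^q(0,T;L^\sigma)}\le C\epsilon^{3/2},\qquad\|\bl_0\|_\U\le C\epsilon^2+o(\epsilon).\qedhere
\]
\end{proof}

Theorems \ref{st}, \ref{blow}, \ref{end} and \ref{diff} together prove Theorem \ref{main}.

\section{Characterisation of an Optimal Control}

\subsection{The adjoint system}

With $\mathbf K^*$ and $\mathbf L^*$ the formal adjoints of $\mathbf K$ and $\mathbf L$, the adjoint system is
\begin{gather}
-\xi'-\bar\bu\cdot\nabla\xi-\nabla\cdot(A(\bar\ph)\nabla\xi)+\mathbf K^*\nabla\xi-\mathbf L^*\bv=\bar\ph-\ph_d,\qquad\partial_\bn\xi=0,\qquad\xi(T)=\bar\ph(T)-\ph_\Omega,\label{a1}\\
\B_{\bar\ph}\bv=\bar\bu-\bu_d-\xi\nabla\bar\ph .\label{a2}
\end{gather}
The variable viscosity contributes the term $\nu'(\bar\ph)\nabla\bar\bu:\nabla\bv$ to \eqref{a1}. We do not estimate this term in $L^2(0,T;V')$, and so we put the time derivative on the test function. A weak solution is a pair
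\[
\xi\in L^\infty(0,T;H)\cap L^2(0,T;V),\qquad\bv\in L^2(0,T;\V_2\cap H^2)
\]
that satisfies \eqref{a2} and, for all $\zeta\in\W$ with $\zeta(0)=0$,
\begin{equation}\label{a3}
\int_0^T\!\Big(\langle\zeta',\xi\rangle+(A(\bar\ph)\nabla\zeta-\zeta\bar\bu+\mathbf K\zeta,\nabla\xi)-\langle\mathbf L\zeta,\bv\rangle\Big)=\int_0^T\!(\bar\ph-\ph_d,\zeta)+(\bar\ph(T)-\ph_\Omega,\zeta(T)).
\end{equation}

\begin{theorem}
Under the hypotheses of Theorem \ref{diff}, the adjoint system has exactly one weak solution. If $(\psi,\bw)$ solves \eqref{L} with data $(0,f_0,\bl_0)\in\mathcal Y$, then
\begin{equation}\label{dual}
\int_0^T\big((\bar\ph-\ph_d,\psi)+(\bar\bu-\bu_d,\bw)\big)+(\bar\ph(T)-\ph_\Omega,\psi(T))=\int_0^T\big((f_0,\xi)+\langle\bl_0,\bv\rangle\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\omega=1+\|\bar\bu\|_{\V_p}\in L^q(0,T)$. By \eqref{E}, the sum $1/p+1/\ell$ is at most $5/6$ if $d=3$, and less than $1$ if $d=2$. So the inequalities of H\"older and Sobolev give
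\begin{equation}\label{ab}
\|\mathbf K\zeta\|\le C\|\zeta\|_3,\qquad\|\zeta\bar\bu\|\le C\omega\|\zeta\|_\ell,\qquad|\langle\mathbf L\zeta,\bv\rangle|\le C\omega\|\zeta\|_\ell\|\bv\|_{H^2}.
\end{equation}
By \eqref{emb}, the norm of $\omega\|\zeta\|_\ell$ in $L^2(0,T)$ is at most $C\|\zeta\|_\W$. Hence all terms of \eqref{a3} are continuous in $\zeta\in\W$. By Lemma \ref{brink}(ii), equation \eqref{a2} determines $\bv$ as an affine function of $\xi$, with
\[
\|\bv\|_{H^2}\le C(\|\xi\|_3+\|\bar\bu-\bu_d\|).
\]

Eliminate $\bv$ in this way, and project \eqref{a1} on the first $n$ eigenfunctions of the Neumann Laplacian. We get a linear system of ordinary differential equations with integrable coefficients. Test it with its solution $\xi_n$. The transport term vanishes, and \eqref{ab}, \eqref{emb} and \eqref{young} give
\[
-\frac d{dt}\|\xi_n\|^2+\alpha_1\|\nabla\xi_n\|^2\le C\omega^q\|\xi_n\|^2+C\big(\|\bar\ph-\ph_d\|^2+\|\bar\bu-\bu_d\|^2\big).
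\]
By Gronwall's lemma, $(\xi_n,\bv_n)$ is bounded in the class of weak solutions. A weak limit point satisfies \eqref{a2}. It satisfies \eqref{a3} for finite combinations of eigenfunctions with $C^1$ coefficients vanishing at $t=0$, and by density for all admissible $\zeta$.

Now let $(\xi,\bv)$ be any weak solution. Take $\zeta=\psi$ in \eqref{a3} and $\zeta=\xi$ in \eqref{L}. Since $\B_{\bar\ph}$ is symmetric,
\[
\langle\mathbf L\psi,\bv\rangle=(\bar\bu-\bu_d-\xi\nabla\bar\ph,\bw)-\langle\bl_0,\bv\rangle .
\]
These three identities give \eqref{dual}. Its left side does not involve $(\xi,\bv)$. As $f_0$ and $\bl_0$ are arbitrary, $(\xi,\bv)$ is unique.
\end{proof}

\subsection{First order necessary optimality condition}

\begin{theorem}
Assume \eqref{E}, \eqref{C}, {\rm[U]} and $\nu\in C^1[-1,1]$. Let $\bar\bU$ be an optimal control and $(\xi,\bv)$ its adjoint state. Then
\[
\int_0^T\!\!\int_\Omega(\bar\bU+\bv)\cdot(\bU-\bar\bU)\ge0\qquad\forall\,\bU\in\U_{ad}.
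\]
Equivalently, $\bar\bU$ is the $L^2(Q)^d$ projection of $-\bv$ onto $\U_{ad}$.
\end{theorem}

\begin{proof}
By convexity of $\U_{ad}$, the function $\epsilon\mapsto\mathcal J(\bar\bU+\epsilon(\bU-\bar\bU))$ on $[0,1]$ has its minimum at $0$. By Theorem \ref{diff}, its derivative at $0$ is $\int_Q\bar\bU\cdot(\bU-\bar\bU)$ plus the left side of \eqref{dual}, with $f_0=0$ and $\bl_0=\bU-\bar\bU$. This derivative is nonnegative, and \eqref{dual} gives the inequality.
\end{proof}

\end{document}
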